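# Client Drift as a Brownian Ratchet: Sharp Bounds for Federated Averaging on Weakly Quasi-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) generally needs a decaying client learning rate to converge. Overman and Klabjan modeled its server weights by a stochastic differential equation (SDE) and bounded the error for weakly quasi-convex losses. For client learning rates $t^{-b}$, their bound gives convergence when $b>1/2$. We determine the worst-case error when the global loss is weakly quasi-convex, both for the SDE and for the discrete algorithm. Whenever the aggregated gradient noise is anisotropic, this error has order $(1+\int\eta^2)^2/\int\eta$ for decreasing learning rates $\eta$, so the true threshold is $b=1/3$. Below the threshold, FedAvg can drive a fixed convex loss to infinity almost surely. Two clients, two local steps and two dimensions suffice, with arbitrarily weak heterogeneity and noise. The cause is a ratchet effect in which client drift turns noise into directed motion. Finally, we prove a converse: for $1/4<b<1/3$ and nonzero noise, divergence is possible if and only if the aggregated noise covariance is not a multiple of the identity.

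## 1 Introduction

In federated learning, a server trains a model on data that stay with its clients. FedAvg (McMahan et al., 2017) lets each client take several steps of stochastic gradient descent (SGD) and then averages the results. The local models drift apart between averaging steps, which biases the server update. The usual remedy is to let the client learning rate $\eta(t)$ decay.

Overman and Klabjan (2025) studied this decay through an SDE for the server weights. Write $\varphi(T)=\int_0^T\eta$ and $\psi(T)=\int_0^T\eta^2$. For weakly quasi-convex losses, their Theorem 4.9 bounds the error at time $T$ by a multiple of

$$\frac1{\varphi(T)}\Big(1+\int_0^T\eta(t)^2\big(1+\varphi(t)+\sqrt{\psi(t)}\big)\,dt\Big).\tag{1}$$

For SGD the corresponding bound is $(1+\psi)/\varphi$, which vanishes for $\eta=(1+t)^{-b}$ with any $0<b\le1$. We ask how much of this gap belongs to FedAvg itself.

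One might expect that none of it does. To leading order, client drift adds to the dynamics the gradient of a *bounded* function, and such a force can do only a bounded amount of work. The noise has mean zero. However, the two effects act at the same order $\eta^2$, and noise with unequal variances in two directions behaves like two heat baths at different temperatures. Together they can form a motor that carries the weights a distance of order $\psi(T)$ uphill.

We prove four results, each for both the SDE and the discrete algorithm.

1. The error is $O((1+\psi)^2/\varphi)$. This improves (1), which is at best of order $T^{-1/3}$, and gives $T^{-1/2}$ with a tuned learning rate.
2. This bound is tight for every anisotropic noise covariance, even when the global loss is convex. For weak noise, its dependence on smoothness, gradient size and the number of local steps is also tight. The leading constant does not shrink with the noise level.
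3. On one fixed instance with a convex global loss, the optimality gap is almost surely at least $t^{1-3b-o(1)}$ for every $0<b<1/2$.
4. With isotropic noise, the expected loss stays bounded for every $b>1/4$. Adding noise can therefore prevent divergence.

The first result is a short calculation, and the other three are the main contribution.

Section 2 reviews earlier work and Section 3 defines the two processes. Section 4 states the upper and lower bounds. Section 5 compares our assumptions with those of Overman and Klabjan, and Section 6 treats isotropic noise. The proofs are in Appendix A.

## 2 Related Work

The worst-case behavior of FedAvg is well understood when every client loss is convex. Matching or nearly matching bounds appear in Koloskova et al. (2020), Glasgow et al. (2022) and Patel et al. (2024; 2026). For strongly convex clients, Li et al. (2020) show that the learning rate must decay, and Mangold et al. (2024) expand the bias at a constant rate. The effect studied here cannot occur with convex clients (Theorem 5.1).

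Weak quasi-convexity was introduced by Hardt et al. (2018). Orvieto and Lucchi (2019) analyzed continuous-time SGD under this condition, and Overman and Klabjan (2025) extended their energy argument to FedAvg. We know of no earlier improvement of (1), or lower bound showing that a vanishing learning rate can fail in this setting. Our upper bound combines their argument with a self-bounding step from the analysis of inexact gradient methods (Schmidt et al., 2011).

That the leading bias of FedAvg is a gradient is known from Dandi et al. (2022) and Lim et al. (2025). Charles and Rush (2022) show that the exact server update need not be a gradient, but our examples use only the leading term. Chaudhari and Soatto (2018) observed that anisotropic noise creates probability currents in SGD. Gu et al. (2023) derived a noise-induced drift of local SGD along a manifold of minimizers.

Transport in a periodic potential between two heat baths is the Feynman–Smoluchowski ratchet of statistical physics (Reimann, 2002). Ryabov et al. (2016) analyze a two-dimensional model close to ours. We show that FedAvg realizes this mechanism and that it determines the worst-case rate. Our proofs use the correctors of periodic homogenization (Bensoussan et al., 1978). The converse borrows the comparison with reversed dynamics from stochastic thermodynamics (Seifert, 2005), and an auxiliary process in the spirit of Altschuler and Chewi (2024).

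## 3 Discrete and Continuous-Time Formulation

There are $Q$ clients with losses $F^k:\mathbb R^d\to\mathbb R$ and weights $p_k>0$ summing to one. The global loss is $F=\sum_kp_kF^k$. A round started from $w$ with client learning rate $\eta$ consists of $E$ local steps

$$w^k_0=w,\qquad w^k_{i+1}=w^k_i-\eta\big(\nabla F^k(w^k_i)+\xi^k_i\big).$$

Following Overman and Klabjan, the noises $\xi_i^k\sim\mathcal N(0,\Sigma_k)$ are independent and have constant covariances. The aggregated update is $A(w,\eta)=\sum_kp_k(w_E^k-w)$, with mean $M(w,\eta)$ and covariance $V(w,\eta)$.

A *schedule* is a nonincreasing function $\eta:[0,\infty)\to(0,1]$. With a constant server learning rate $h>0$, the server weights of the algorithm obey

$$w_{t+h}=w_t+hA(w_t,\eta(t)),\qquad t=0,h,2h,\dots,\tag{2}$$

and $h=1$ is plain averaging. The SDE of Overman and Klabjan is

$$dw_t=M(w_t,\eta(t))\,dt+\sqrt h\,V^{1/2}(w_t,\eta(t))\,dB_t.\tag{3}$$

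Their additional constant server factor can be absorbed into $h$ by rescaling time. Under Assumption 4.1 below, the coefficients of (3) are bounded and continuous in $w$, so weak solutions exist.

**Every result in this paper holds both for (2) and for any weak solution of (3).** For (2), horizons are multiples of $h$, and $w_t$ and $\eta(t)$ are held constant between these grid times.

We use the same error measure as Overman and Klabjan. With $F^*=\inf F$, it is

$$\operatorname{Err}(T)=\frac1{\varphi(T)}\int_0^T\eta(t)\,\mathbb E[F(w_t)-F^*]\,dt.$$

The *aggregated noise covariance* is $\bar\Sigma=\sum_kp_k^2\Sigma_k$. We call the noise *isotropic* if $\bar\Sigma$ is a multiple of the identity and *anisotropic* otherwise.

## 4 Convergence Bounds

Norms are Euclidean for vectors and spectral for matrices.

**Assumption 4.1.** Each $F^k$ is $C^2$, with $\|\nabla F^k\|\le L$ and $\|\nabla^2F^k\|\le\mu$.

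**Assumption 4.2.** The global loss is weakly quasi-convex: for some minimizer $w^*$ and some $\tau\in(0,1]$,
$$\langle\nabla F(w),w-w^*\rangle\ge\tau\,(F(w)-F^*)\quad\text{for all }w.$$

**Assumption 4.3.** Each $F^k$ is $C^3$ with bounded third derivatives.

A convex loss that attains its minimum satisfies Assumption 4.2 for every $\tau\le1$. We write $D=\|w_0-w^*\|$.

### 4.1 Upper bound

Let $\sigma^2=\max_k\operatorname{Tr}\Sigma_k$, $S=E(L+\sigma)$ and $K=\mu(E-1)S$.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2,*
$$\operatorname{Err}(T)\le\frac{D^2+hS^2\psi(T)+2K^2\psi(T)^2}{\tau E\,\varphi(T)}.$$

*Proof.* See Section A.2. ∎

The first two terms are those of SGD. We show next that the third cannot be removed.

### 4.2 Lower bound

Let $\lambda_1$ and $\lambda_2$ be the largest and smallest eigenvalues of $\bar\Sigma$, and measure anisotropy by $\alpha=1-\lambda_2/\lambda_1$. Fix numbers $a_k\in[-1,1]$ with

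$$\sum_kp_ka_k=0,\qquad\beta:=\sum_kp_ka_k^2>0.$$

These exist whenever $Q\ge2$, and equal weights allow $\beta\ge2/3$.

**Theorem 4.5.** *Fix $d,Q,E\ge2$, the weights $p_k$, constants $h,L,\mu>0$, and any anisotropic noise. For a suitable absolute constant $c_0>0$, put*
$$\nu=c_0\,\alpha^3\beta\,\mu LE^2\,\min\Big\{1,\frac{\beta EL^2}{h\lambda_1}\Big\}^2.$$
*There are $\bar\eta,C>0$, depending only on the fixed data, with the following property. Take any schedule, any $t_0$ with $\eta(t_0)\le\bar\eta$, and any $D\ge0$ and $T$ such that*
$$C(1+t_0)\le D+\nu\psi(T)\le EL\,\varphi(T).$$
*Then there is an instance satisfying Assumptions 4.1–4.3, whose global loss is convex with a unique minimizer at distance $D$ from $w_0$, such that*
$$\operatorname{Err}(T)\ge\frac{(D+\nu\psi(T))^2}{12E\,\varphi(T)}.$$
*The third derivatives of this instance are bounded in terms of the fixed data alone.*

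*Proof.* See Section A.3. ∎

Suppose the noise is weak, in the sense that $\sigma\le L$ and $h\lambda_1\le\beta EL^2$. Then $K$ and $\nu$ both have order $\mu LE^2$. For $\tau=1$ and large $\psi(T)$, the two theorems agree up to a factor depending only on $\alpha$ and $\beta$. Scaling the noise down, as larger batches would, changes $\bar\eta$ and $C$ but leaves $\nu$ unchanged.

**Corollary 4.6.** *In the setting of Theorem 4.5, fix $\tau$ and $D$, and consider the supremum of $\operatorname{Err}(T)$ over instances satisfying Assumptions 4.1 and 4.2.*

*(a) If $\eta(t)\to0$ and $\psi(t)\to\infty$, the supremum tends to zero if and only if $\psi(T)^2=o(\varphi(T))$.*

*(b) For the constant schedule $\eta=T^{-b}$ with $0<b<1/2$, it is $\Theta(T^{1-3b})$.*

*(c) For $\eta(t)=(1+t)^{-b}$ it is as follows, where for $b>1/2$ we take $D$ to be a sufficiently large constant.*

| Decay exponent | Order of (1) | Worst-case error |
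|---|---|---|
| $0<b<1/2$ | $T^{1-2b}$ | $\Theta(T^{1-3b})$ |
| $b=1/2$ | $1$ | $\Theta(T^{-1/2}\log^2T)$ |
| $1/2<b<2/3$ | $T^{1-2b}$ | $\Theta(T^{b-1})$ |
| $b=2/3$ | $T^{-1/3}\log T$ | $\Theta(T^{-1/3})$ |
| $2/3<b<1$ | $T^{b-1}$ | $\Theta(T^{b-1})$ |

*Proof.* In each case the conditions of Theorem 4.5 hold for large $T$. Theorems 4.4 and 4.5 then give the order $(1+\psi)^2/\varphi$, and it remains to evaluate the two integrals. ∎

### 4.3 Almost sure divergence

The instance in Theorem 4.5 depends on the horizon. At the cost of a factor $t^{o(1)}$, one instance serves for all times and all exponents.

**Theorem 4.7.** *Fix the data of Theorem 4.5 and any $\epsilon_0>0$. There is an instance satisfying Assumptions 4.1–4.3, with $F$ convex and $\|F^k-F\|_{C^3}\le\epsilon_0$ for all $k$, that has the following property. For every $w_0$ and every $b\in(0,1/2)$, the schedule $\eta(t)=(1+t)^{-b}$ gives*
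$$F(w_t)-F^*\ge t^{1-3b-o(1)}\quad\text{almost surely.}$$
*In particular, $F(w_t)\to\infty$ almost surely when $b<1/3$.*

*Proof.* See Section A.4. ∎

The $C^3$ norm here includes the supremum norm, so every client loss is bounded below.

## 5 On the Assumptions of the Continuous-Time Analysis

**Weak quasi-convexity of the individual losses.** Overman and Klabjan state weak quasi-convexity for the sample losses. Their proof needs the inequality only after averaging over clients, which is our Assumption 4.2. Our lower bounds concern this averaged condition, and the clients in our examples are non-convex. If the inequality is imposed on every client with a common point $w^*$, then (1) improves all the way to the SGD rate.

**Theorem 5.1.** *Suppose Assumption 4.1 holds, $w^*$ minimizes $F$, and for some $\tau\in(0,1]$ we have $\langle\nabla F^k(w),w-w^*\rangle\ge\tau(F^k(w)-F^k(w^*))$ for all $k$ and $w$. Then*
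$$\operatorname{Err}(T)\le\frac{D^2+(4ELS+hS^2)\,\psi(T)}{2\tau E\,\varphi(T)}.$$

*Proof.* See Section A.5. ∎

Convex clients satisfy this hypothesis. Theorem 4.7 shows that the conclusion can fail under an arbitrarily small perturbation of identical convex clients that leaves $F$ unchanged.

**Normally distributed server updates.** Overman and Klabjan also assume that $A/\eta$ has bounded covariance and that $A$ is Gaussian. The first property follows from Lemma A.1. We do not need the second, and imposing it does not improve the worst case.

To see this, take $Q\ge3$ and $p_1\le1/3$, and let only client 1 have noise. Choose $a_1=0$, and replace the losses (8) of our constructions by
$$F^1=0,\qquad F^k=\frac{F}{1-p_1}+a_kH\quad(k\ge2).$$
Then $A$ is exactly Gaussian, and $\sum_kp_k\|\nabla F^k\|^2=\|\nabla F\|^2/(1-p_1)+\beta\|\nabla H\|^2$. The expansion (9) is therefore unchanged. Theorems 4.5 and 4.7 follow with the same proofs, apart from the closeness of $F^k$ to $F$.

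## 6 Analysis in the Isotropic Case

A ratchet cannot extract work from a single heat bath. The next theorem is the analogous statement for FedAvg, and it needs no convexity.

**Theorem 6.1.** *Suppose Assumptions 4.1 and 4.3 hold, $F^*>-\infty$, and $\bar\Sigma=\lambda I$ with $\lambda>0$. There are $\bar\eta,C>0$ such that, for every schedule with $\eta_*:=\eta(0)\le\bar\eta$ and every $T$,*
$$\mathbb EF(w_T)-F^*\le(1+C\eta_*^2)(F(w_0)-F^*)+C\eta_*\log\frac{2+T}{\eta_*}+C\int_0^T\eta^4.$$
*The constants depend only on $d,E,h$, the weights, the noise covariances and the derivative bounds.*

*Proof.* See Section A.6. ∎

**Corollary 6.2.** *Under the hypotheses of Theorem 6.1:*

*(a) If $\eta(t)=(1+t)^{-b}$ with $b>1/4$, then $\sup_t\mathbb EF(w_t)<\infty$.*

*(b) If Assumption 4.2 also holds and $\eta\le\bar\eta$ is constant, then*
$$\operatorname{Err}(T)\le C\Big(\frac1{\eta T}+\eta\log(2+T)+\eta^4T\Big),$$
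*where $C$ now also depends on $\tau$ and $D$.*

*Proof.* See Section A.7. ∎

At $\eta=T^{-1/3}$, the error is thus $O(T^{-1/3}\log T)$ for isotropic noise, while its worst case is $\Theta(1)$ for any anisotropic noise. For decaying schedules we obtain an exact criterion.

**Corollary 6.3.** *Let $d,Q,E\ge2$, $\bar\Sigma\ne0$ and $\eta(t)=(1+t)^{-b}$ with $1/4<b<1/3$. There is an instance satisfying Assumptions 4.1–4.3 on which $F(w_t)\to\infty$ with positive probability if and only if the noise is anisotropic.*

*Proof.* For anisotropic noise, apply Theorem 4.7. For isotropic noise, apply Corollary 6.2(a) and Fatou's lemma. ∎

In this range of $b$, a single client that knows $\bar\Sigma$ can prevent divergence. It suffices for client 1 to add independent Gaussian noise with covariance $p_1^{-2}(\lambda_1I-\bar\Sigma)$ to its gradients.

## 7 Conclusion

For a weakly quasi-convex global loss and anisotropic noise, the worst-case error of FedAvg has order $(1+\psi)^2/\varphi$. The convergence threshold $b>1/2$ given by the earlier analysis improves to $b>1/3$ and no further. The obstruction is a ratchet built from client drift and noise, and isotropic noise disables it. We have not determined the exact rate for isotropic noise, and we do not claim that the exponent $1/4$ is optimal. The sharp dependence on $\tau$ and the case of a decaying server learning rate also remain open.

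## Impact Statement

This work is theoretical. Its examples describe worst cases and do not show that the effect is common in practice.

## References

Altschuler, J. M. and Chewi, S. Shifted composition III: Local error framework for KL divergence. arXiv preprint, 2024.

Bensoussan, A., Lions, J.-L., and Papanicolaou, G. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

Charles, Z. and Rush, K. Iterated vector fields and conservatism, with applications to federated learning. *ALT*, 2022.

Chaudhari, P. and Soatto, S. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. *ICLR*, 2018.

Dandi, Y., Barba, L., and Jaggi, M. Implicit gradient alignment in distributed and federated learning. *AAAI*, 2022.

Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

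Gu, X., Lyu, K., Huang, L., and Arora, S. Why (and when) does local SGD generalize better than SGD? *ICLR*, 2023.

Hardt, M., Ma, T., and Recht, B. Gradient descent learns linear dynamical systems. *JMLR*, 19, 2018.

Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. U. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

Lehec, J. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.

Li, X., Huang, K., Yang, W., Wang, S., and Zhang, Z. On the convergence of FedAvg on non-IID data. *ICLR*, 2020.

Lim, J., Kim, S., and Moon, S.-M. Convergence analysis of federated learning methods using backward error analysis. arXiv:2503.03139, 2025.

Mangold, P., Durmus, A., Dieuleveut, A., Samsonov, S., and Moulines, E. Refined analysis of federated averaging and federated Richardson–Romberg. arXiv:2412.01389, 2024.

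McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Orvieto, A. and Lucchi, A. Continuous-time models for stochastic optimization algorithms. *NeurIPS*, 2019.

Overman, T. and Klabjan, D. Continuous-time analysis of federated averaging. arXiv:2501.18870, 2025.

Patel, K. K., et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

Patel, K. K., Islamov, R., Stich, S. U., Lucchi, A., Gorbunov, E., and Wang, L. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

Reimann, P. Brownian motors: Noisy transport far from equilibrium. *Physics Reports*, 361, 2002.

Ryabov, A., Holubec, V., Yaghoubi, M. H., Varga, M., Foulaadvand, M. E., and Chvosta, P. Transport coefficients for a confined Brownian ratchet operating between two heat reservoirs. arXiv:1606.01574, 2016.

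Schmidt, M., Le Roux, N., and Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

Seifert, U. Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Physical Review Letters*, 95, 2005.

## A Proofs

Constants $C$ and $O(\cdot)$ terms are uniform in $w$ and in $\eta\in(0,1]$. They depend on the losses only through their derivative bounds. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

The generators of (2) and (3) are, respectively,
$$\mathscr Af=\tfrac1h\,\mathbb E[f(w+hA)-f(w)]\qquad\text{and}\qquad\mathscr Af=\langle M,\nabla f\rangle+\tfrac h2\operatorname{Tr}(V\nabla^2f).$$
If $f$ has a bounded Hessian, then $f(w_t)-f(w_0)-\int_0^t\mathscr Af$ is a martingale, at grid times in the case of (2). We refer to this as Dynkin's formula.

### A.1 Lemmas

We first expand a single round. Define
$$\Xi=\sum_kp_k\sum_{i<E}\xi_i^k\sim\mathcal N(0,E\bar\Sigma),\qquad G=\frac{E(E-1)}4\sum_kp_k\|\nabla F^k\|^2.$$

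**Lemma A.1.** *Under Assumption 4.1, $\|w_i^k-w\|_{L^2}\le\eta S$ for $i\le E$, $\|A\|_{L^2}\le\eta S$, and*
$$A=-\eta E\nabla F(w)-\eta\Xi+\rho,\qquad\|\rho\|_{L^2}\le K\eta^2.\tag{4}$$
*If Assumption 4.3 also holds, then*
$$M=-\eta E\nabla F+\eta^2\nabla G+O(\eta^3),\qquad V=\eta^2E\bar\Sigma+O(\eta^3),\tag{5}$$
*and every $f$ with bounded derivatives of orders one to three satisfies*
$$\mathscr Af=-\eta E\langle\nabla F,\nabla f\rangle+\eta^2\Big[\langle\nabla G,\nabla f\rangle+\frac{hE}2\operatorname{Tr}(\bar\Sigma\nabla^2f)\Big]+O(\eta^3+\eta^2\|\nabla F\|).\tag{6}$$

*Proof.* Each local step has $L^2$ norm at most $\eta(L+\sigma)$, which gives the first two bounds. The remainder in (4) is
$$\rho=-\eta\sum_kp_k\sum_{i=1}^{E-1}\big(\nabla F^k(w_i^k)-\nabla F^k(w)\big),$$
whose $L^2$ norm is at most $\eta(E-1)\mu\cdot\eta S$. The expansion of $V$ follows from (4).

We have $\mathbb E[w_i^k-w]=-i\eta\nabla F^k(w)+O(\eta^2)$. By Taylor's theorem,
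$$\mathbb E\nabla F^k(w_i^k)=\nabla F^k(w)-i\eta\nabla^2F^k(w)\nabla F^k(w)+O(\eta^2).$$
Multiplying by $-\eta p_k$ and summing over $k$ and $i<E$ gives the expansion of $M$. This proves (6) for the SDE.

For the discrete process, expand $f(w+hA)$ to second order. Use $\mathbb E\|A\|^3=O(\eta^3)$ and $\mathbb EAA^\top=V+MM^\top$, where $MM^\top=O(\eta^3+\eta^2\|\nabla F\|)$. ∎

Now suppose the noise is anisotropic. Choose orthonormal coordinates whose first two axes span a plane containing eigenvectors for $\lambda_1$ and $\lambda_2$, with the former equal to $(\sqrt3/2,1/2)$. The leading $2\times2$ block of $\bar\Sigma$ is then $\lambda_1\Theta$, where $\Theta$ has eigenvalues $1$ and $1-\alpha$, and $\Theta_{12}=\sqrt3\alpha/4$. For $\omega\in\mathbb Z^2\setminus\{0\}$,
$$\|\omega\|^2\ge q(\omega):=\omega^\top\Theta\omega\ge\tfrac14(\sqrt3\,\omega_1+\omega_2)^2>0.\tag{7}$$

For a trigonometric polynomial $f$ on $\mathbb R^2$, let $[f]$ be its mean over a period. Let $\mathcal R$ multiply the Fourier coefficient at each $\omega\ne0$ by $1/q(\omega)$ and delete the constant term. Then $\mathcal R$ is self-adjoint, commutes with derivatives, and satisfies $\operatorname{Tr}(\Theta\nabla^2\mathcal Rf)=[f]-f$.

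Let $\mathcal T$ be the set of real trigonometric polynomials with frequencies in $\{-4,\dots,4\}^2$ and supremum norm at most $20$. For $U\in\mathcal T$, set $Z=\mathcal RU$ and define the *current*
$$J(U)=-\big[\Delta Z\;\nabla^2Z\,\nabla U\big]\in\mathbb R^2.$$
This is a cubic form in $U$, to which only triples of nonzero frequencies with sum zero contribute. By (7), it is Lipschitz on $\mathcal T$ with an absolute constant. The next lemma identifies $\varepsilon^3J(U)$ as the velocity of the ratchet.

**Lemma A.2.** *Let $U\in\mathcal T$, $0<\varepsilon\le1$ and $\mathcal Kf=\operatorname{Tr}(\Theta\nabla^2f)+\varepsilon\nabla U\cdot\nabla f$. There is a trigonometric polynomial map $\chi:\mathbb R^2\to\mathbb R^2$ such that, at every point $x$,*
$$\|\chi\|+\|\nabla\chi\|\le C_0\varepsilon,\qquad\big\|\mathcal K(x+\chi)-\varepsilon^3J(U)\big\|\le C_0\varepsilon^4.$$
*Here $C_0$ is an absolute constant and $\mathcal K$ acts on each component.*

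*Proof.* Set $\chi_0(x)=x$ and $\chi_{j+1}=\mathcal R(\nabla U\cdot\nabla\chi_j)$, and let $\chi=\varepsilon\chi_1+\varepsilon^2\chi_2+\varepsilon^3\chi_3$. The terms telescope:
$$\mathcal K(x+\chi)=\sum_{j=0}^2\varepsilon^{j+1}[\nabla U\cdot\nabla\chi_j]+\varepsilon^4\,\nabla U\cdot\nabla\chi_3.$$
For $j=0$ the mean is $[\nabla U]=0$. Since $\chi_1=\nabla Z$, the mean for $j=1$ is
$$\sum_{\omega\neq0}\mathrm i\,\omega\,\|\omega\|^2\,|\hat U(\omega)|^2/q(\omega),$$
which vanishes because the summand is odd in $\omega$. For $j=2$, integration by parts gives
$$[\nabla U\cdot\nabla\chi_2]=-[\Delta U\;\mathcal R(\nabla^2Z\,\nabla U)]=J(U).$$
All frequencies that occur lie in a fixed finite set, so (7) makes the bounds absolute. ∎

**Lemma A.3.** *Let $U_0=\cos x_1+\cos x_2-\sin(x_1+x_2)$.*

*(a) The two components of $J(U_0)$ are equal and at least $\alpha/10$.*

*(b) For $P_\delta=\sin x_1+\sin x_2+\delta\cos(x_1+2x_2)$ and $\delta\to0$, we have $J(\|\nabla P_\delta\|^2)=\frac\delta2J(U_0)+O(\delta^2)$.*

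*Proof.* (a) Let $q_1=q(1,0)$, $q_2=q(0,1)$ and $q_3=q(1,1)=q_1+q_2+2\Theta_{12}$. Abbreviate $s_+=\sin(x_1+x_2)$ and $c_+=\cos(x_1+x_2)$. Then
$$-\Delta Z=\frac{\cos x_1}{q_1}+\frac{\cos x_2}{q_2}-\frac{2s_+}{q_3},$$
$$(\nabla^2Z\,\nabla U_0)_1=\frac{\cos x_1\,(\sin x_1+c_+)}{q_1}-\frac{s_+(\sin x_1+\sin x_2+2c_+)}{q_3}.$$
A term of the product can have nonzero mean only if it contains each of the three frequencies once. There are three such terms, and
$$[c_+\cos x_1\cos x_2]=[s_+\sin x_1\cos x_2]=[s_+\cos x_1\sin x_2]=\tfrac14.$$
Therefore
$$J(U_0)_1=\frac14\Big(\frac1{q_1q_2}-\frac1{q_2q_3}-\frac1{q_1q_3}\Big)=\frac{\Theta_{12}}{2q_1q_2q_3}\ge\frac{\sqrt3\,\alpha}{16},$$
where we used $q_1q_2q_3\le2$. Exchanging the coordinates gives the same value for $J(U_0)_2$.

(b) Direct expansion gives
$$\|\nabla P_\delta\|^2=1+\tfrac12(\cos2x_1+\cos2x_2)-\delta\big(\sin(2x_1+2x_2)+\sin2x_2+2\sin(x_1+3x_2)+2\sin(x_1+x_2)\big)+O(\delta^2).$$
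Two frequencies from $\{\pm(2,0),\pm(0,2)\}$ sum to $0$, $\pm(4,0)$, $\pm(0,4)$ or $(\pm2,\pm2)$. So $J$ has no term of order $\delta^0$, and among the terms of order $\delta$ only $\sin(2x_1+2x_2)$ contributes. The resulting triple is that of $U_0(2x)$, with amplitudes multiplied by $\frac12$, $\frac12$ and $\delta$. Doubling all frequencies doubles $J$, which proves the claim. ∎

Both lower bounds use clients of the form
$$F^k=F+a_kH,\tag{8}$$
where $H$ depends only on the first two coordinates. Their average is $F$, and $\sum_kp_k\|\nabla F^k\|^2=\|\nabla F\|^2+\beta\|\nabla H\|^2$. The gradient of $\|\nabla F\|^2$ is $O(\|\nabla F\|)$. For functions $f$ of the first two coordinates, (6) therefore becomes
$$\mathscr Af=-\eta E\langle\nabla F,\nabla f\rangle+\eta^2\mathcal Lf+O(\eta^3+\eta^2\|\nabla F\|),\tag{9}$$
where
$$\mathcal Lf=\frac{hE\lambda_1}2\Big(\operatorname{Tr}(\Theta\nabla^2f)+\frac{(E-1)\beta}{2h\lambda_1}\,\nabla\|\nabla H\|^2\cdot\nabla f\Big).$$

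### A.2 Proof of Theorem 4.4

Let $f(w)=\|w-w^*\|^2$. For both processes,
$$\mathscr Af\le2\langle w-w^*,M\rangle+h\,\mathbb E\|A\|^2.\tag{10}$$
Lemma A.1 and Assumption 4.2 give
$$\mathscr Af\le-2\tau E\eta\,(F-F^*)+2K\eta^2\|w-w^*\|+hS^2\eta^2.$$
Put $\psi=\psi(T)$, $a=D^2+hS^2\psi$ and $m=\sup_{t\le T}\mathbb Ef(w_t)<\infty$. By Dynkin's formula, for $t\le T$,
$$\mathbb Ef(w_t)+2\tau E\int_0^t\eta\,\mathbb E[F-F^*]\le a+2K\psi\sqrt m\le a+2K^2\psi^2+\frac m2.$$
Dropping the integral and taking the supremum gives $m\le2a+4K^2\psi^2$. The right side is thus at most $2a+4K^2\psi^2$. Take $t=T$ and divide by $2\tau E\varphi(T)$. ∎

### A.3 Proof of Theorem 4.5

**The ratchet.** Write $\bar w$ for the first two coordinates of $w$. With a small absolute constant $c_1\in(0,1]$, set
$$\zeta=\frac L8,\qquad\varrho=\frac{(E-1)\beta\zeta^2}{h\lambda_1},\qquad\varepsilon=c_1\alpha\min\{1,\varrho\},\qquad\delta=\frac\varepsilon\varrho,\qquad\ell=\frac{L\delta}{2\mu}.$$
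Both $\varepsilon$ and $\delta$ are at most $c_1\alpha$. Define
$$H(w)=\zeta\big(\bar w_1+\bar w_2+\delta\ell P(\bar w/\ell)\big),\qquad P(x)=\sin x_1+\sin x_2+\tfrac12\cos(x_1+x_2).$$
Then $\|\nabla H\|\le4\zeta=L/2$ and $\|\nabla^2H\|\le2\zeta\delta/\ell=\mu/2$. Since $(\partial_1+\partial_2)P=U_0$,
$$\|\nabla H\|^2=2\zeta^2\big(1+\delta U(\bar w/\ell)\big),\qquad U=U_0+\tfrac\delta2\|\nabla P\|^2\in\mathcal T.$$
In the variable $x=\bar w/\ell$ we therefore have $\mathcal L=\frac{hE\lambda_1}{2\ell^2}\mathcal K$, with $\mathcal K$ as in Lemma A.2.

Let $\chi$ be given by that lemma, let $e=(1,1)/\sqrt2$, and put
$$\Phi(w)=\big\langle e,\ \bar w+\ell\chi(\bar w/\ell)\big\rangle.$$
By Lemma A.3(a) and the Lipschitz property of $J$, a small enough $c_1$ ensures $\langle e,J(U)\rangle-C_0\varepsilon\ge\alpha/20$ and $C_0\varepsilon\le1$. Hence $|\Phi-\langle e,\bar w\rangle|\le\ell$, $\|\nabla\Phi\|\le2$, and
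$$\mathcal L\Phi\ge\frac{hE\lambda_1}{2\ell}\cdot\frac{\alpha\varepsilon^3}{20}=\frac{\alpha\varepsilon^2}{20}\cdot\frac{E(E-1)\beta\zeta^2\mu}L\ge4\nu.$$
The last step holds for a suitable $c_0$, because $E-1\ge E/2$.

**The global loss.** Let $R=D+\nu\psi(T)$ and $s=R/(3E\varphi(T))$, so that $s\le L/3$. Define
$$F(w)=s\Big(\sqrt{(L/\mu)^2+\|w\|^2}-L/\mu\Big).$$
This function is convex with unique minimizer $0$ and $F^*=0$. It satisfies $\|\nabla F\|\le s$, $\|\nabla^2F\|\le\mu/3$ and $F(w)\ge s(\|w\|-L/\mu)$. Its third derivatives are bounded uniformly in $s\le L/3$. The clients (8) thus satisfy Assumptions 4.1–4.3. Start at $w_0=De$, with all other coordinates zero.

**The error.** By (9), there is $\bar\eta>0$, independent of $s$, such that
$$\mathscr A\Phi\ge2\nu\eta^2-3Es\eta\qquad\text{whenever }\eta\le\bar\eta.$$
Before time $t_0$ the same inequality holds up to an additive constant. Dynkin's formula gives
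$$\mathbb E\|w_t\|\ge\mathbb E\Phi(w_t)-\ell\ge D+2\nu\psi(t)-3Es\varphi(t)-C'(1+t_0),$$
where $C'$ also absorbs the rounding of $t$ to a grid time.

Since $\eta$ is nonincreasing, $\psi(t)\ge\varphi(t)\psi(T)/\varphi(T)$ for $t\le T$. Under the density $\eta/\varphi(T)$ on $[0,T]$, the mean of $\varphi(t)$ is $\varphi(T)/2$. So the mean of $\psi(t)$ is at least $\psi(T)/2$, and
$$\operatorname{Err}(T)\ge s\Big(R-\tfrac32Es\varphi(T)-C'(1+t_0)-\frac L\mu\Big)=s\Big(\frac R2-C'(1+t_0)-\frac L\mu\Big).$$
With $C=4(C'+L/\mu)$ in the statement, this is at least $sR/4=R^2/(12E\varphi(T))$. ∎

### A.4 Proof of Theorem 4.7

The ratchet will press the weights against a convex wall. As the ratchet weakens, the weights move to gentler parts of the wall, but they travel far enough that the loss obeys the stated bound.

**The ratchet.** By Lemma A.3(b), we can fix $\delta\in(0,1]$ such that $U=\|\nabla P_\delta\|^2\in\mathcal T$ has $J(U)\ne0$. Let $H=\zeta P_\delta(\bar w)$. Then $\mathcal L=\frac{hE\lambda_1}2\mathcal K$ with $\varepsilon=(E-1)\beta\zeta^2/(2h\lambda_1)$.

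Choose orthonormal coordinates $(X,Y)$ of the plane in which $J(U)$ is a positive multiple of $(1,1)$. Take $\zeta$ small enough that $\|H\|_{C^3}\le\min\{\epsilon_0,L/2,\mu/2\}$. After decreasing $\zeta$ further, Lemma A.2 provides a constant $v>0$ and functions $\hat X,\hat Y$ with
$$0.98\,v\le\mathcal L\hat X,\ \mathcal L\hat Y\le1.02\,v.$$
The differences $\hat X-X$ and $\hat Y-Y$ are trigonometric polynomials whose values and gradients are bounded by $0.01$.

**The global loss.** Let $g(\theta)=\exp(-\log^2\theta)$ on $(0,1]$ and $g(0)=0$. This function is continuous and increasing. Define
$$F_0(X,Y)=\max_{0\le\theta\le1}g(\theta)\,(Y-\theta X).$$
Then $F_0$ is convex, Lipschitz and nonnegative, and it vanishes on $\{X\ge0,\,Y\le0\}$. Wherever it is differentiable, its gradient is $g(\theta)(-\theta,1)$ for a maximizing $\theta$.

Let $F$ be $s$ times the convolution of $F_0$ with a smooth, even probability density supported in the unit disc. This loss is convex and attains its minimum $F^*=0$. Jensen's inequality gives $F\ge sF_0$. For a small $s\in(0,1]$, the clients (8) satisfy Assumptions 4.1–4.3.

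Put $u=\partial_YF$, so that $0\le-\partial_XF\le u$. For small $\eta$, (9) gives
$$\begin{aligned}0.9v\eta^2-1.1E\eta u&\le\mathscr A\hat Y\le1.1v\eta^2-0.9E\eta u,\\0.9v\eta^2-0.1E\eta u&\le\mathscr A\hat X\le1.1v\eta^2+1.1E\eta u.\end{aligned}\tag{11}$$

**The weights escape.** Since $b<1/2$, we have $\psi(t)=\Theta(t^{1-2b})\to\infty$. Let $N_t$ be the Dynkin martingale of $\hat X$ or of $\hat Y$. By Lemma A.1, its predictable quadratic variation grows at rate $O(\eta^2)$. Thus $\int(1+\psi)^{-2/3}dN$ is bounded in $L^2$ and converges almost surely. Kronecker's lemma gives
$$\sup_{t'\le t}|N_{t'}|=o(\psi(t)^{2/3})\quad\text{almost surely.}$$
Fix a sample path on which this holds for both martingales, and write $(X_t,Y_t)$ for the coordinates of $w_t$.

By (11), $\mathscr A(9\hat X-\hat Y)\ge7v\eta^2$ and $\mathscr A(\hat X+2\hat Y)\le3.3v\eta^2$. Hence, for all large $t$,
$$9X_t-Y_t\ge6v\psi(t),\qquad X_t+2Y_t\le4v\psi(t).\tag{12}$$

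**The weights climb.** For large $t$, define $\theta_t$ and $y(t)$ by
$$g(\theta_t)=\frac{v\eta(t)}{4E},\qquad y(t)=\frac{\theta_tv\psi(t)}4.$$
Then $\theta_t$ is nonincreasing, $\theta_t=t^{-o(1)}$, and $y(t)=t^{1-2b-o(1)}$.

Suppose that $t$ is large and $Y_t\le y(t)$. By (12), every point $(X',Y')$ within distance one of $(X_t,Y_t)$ satisfies $X'\ge Y'/9+v\psi(t)/2$ and $Y'\le2y(t)$. For $\theta\in(\theta_t,1]$ it follows that
$$Y'-\theta X'\le(1-\theta/9)Y'-\theta v\psi(t)/2<2y(t)-\theta_tv\psi(t)/2=0.$$
Such a $\theta$ cannot be a maximizer in the definition of $F_0$. Hence $u(w_t)\le g(\theta_t)$, and (11) yields
$$\mathscr A\hat Y(w_t)\ge v\eta(t)^2/2\qquad\text{whenever }Y_t\le y(t).\tag{13}$$

Let (13) hold from time $t_1$ on. For $t>t_1$, let $r$ be the supremum of the times $t'\in[t_1,t]$ with $Y_{t'}>y(t')$, or $r=t_1$ if there are none. In the discrete case we use grid times. Then $Y_r\ge y(r)-O(1)$, with a constant that may depend on the sample path.

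Inequality (13) applies on $(r,t]$, except possibly during one discrete step, which contributes $O(1)$. Therefore
$$Y_t\ge y(r)+\frac v2\big(\psi(t)-\psi(r)\big)-o(\psi(t)^{2/3})\ge y(t)-o(\psi(t)^{2/3}).$$
The second inequality uses $\theta_t\le\theta_r\le1$. Since $\psi(t)^{2/3}=o(y(t))$, we conclude that $Y_t\ge y(t)/2$ for all large $t$.

Now (12) gives $X_t\le4v\psi(t)$. Choosing $\theta=\theta_t/64$ in the definition of $F_0$ gives
$$F(w_t)\ge s\,g(\theta_t/64)\,\frac{y(t)}4.$$
Finally,
$$g(\theta_t/64)=\exp\Big(-\big(\sqrt{\log(4E/(v\eta(t)))}+\log64\big)^2\Big)=t^{-b-o(1)},$$
so $F(w_t)\ge t^{1-3b-o(1)}$. The instance does not depend on $b$ or $w_0$. ∎

### A.5 Proof of Theorem 5.1

Apply the hypothesis at $w_i^k$ and use that $F^k$ is $L$-Lipschitz:
$$\begin{aligned}\langle\nabla F^k(w_i^k),w-w^*\rangle&\ge\tau\big(F^k(w_i^k)-F^k(w^*)\big)-L\|w_i^k-w\|\\&\ge\tau\big(F^k(w)-F^k(w^*)\big)-2L\|w_i^k-w\|.\end{aligned}$$
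Since $M=-\eta\sum_kp_k\sum_{i<E}\mathbb E\nabla F^k(w_i^k)$, inequality (10) and Lemma A.1 give
$$\mathscr A\|w-w^*\|^2\le-2\tau E\eta\,(F-F^*)+(4ELS+hS^2)\eta^2.$$
The claim follows from Dynkin's formula. ∎

### A.6 Proof of Theorem 6.1

We use three standard facts.

* **(F1)** If $B$ is a Brownian motion in some filtration and $a$ is progressively measurable, then the law of $B+\int a$ on $[0,t]$ has relative entropy at most $\frac12\mathbb E\int_0^t\|a\|^2$ with respect to Wiener measure (Lehec, 2013, Proposition 1).
* **(F2)** For probability measures $P,P'$ and a $P$-integrable $\Psi$, we have $\mathbb E_P\Psi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\Psi$. This is the Donsker–Varadhan inequality.
* **(F3)** If $\omega\ge0$ is nonincreasing and $f$ is integrable, then $\int_0^T\omega f\le\omega(0)\sup_{t\le T}\int_0^tf$. This follows by writing $\omega$ as a mixture of indicators of initial intervals.

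Assume $F^*=0$. Put
$$\kappa=hE\lambda/2,\qquad m_t=-\eta(t)E\nabla F+\eta(t)^2\nabla G.$$
The field $m_t$ is $C^1$, bounded by $C\eta(t)$, and Lipschitz with constant $C_1\eta(t)$ for some $C_1$. Let $\Lambda=C_1+2$.

**Step 1: a nearby process with exactly isotropic noise.** For (3), let $B$ be the driving Brownian motion. For (2), choose $B$ so that $\sqrt{2\kappa}\,(B_{t+h}-B_t)=-h\Xi$ in each round, and fill in the gaps with independent Brownian bridges. This is possible because $h\Xi\sim\mathcal N(0,2\kappa hI)$. The result is a Brownian motion in the filtration generated by its own past and the completed rounds.

Let $z_0\sim\mathcal N(w_0,\eta_*^2I)$ be independent of everything else, add it to the filtration, and define
$$dz_t=\gamma_t\,dt+\sqrt{2\kappa}\,\eta(t)\,dB_t,\qquad\gamma_t=m_t(z_t)+\Lambda\eta(t)\,r_t.$$
Here $r_t=w_t-z_t$. In the discrete case, $r_t$ is frozen at its value at the last grid time. We claim that $\mathcal E(t)=\mathbb E\|r_t\|^2$ satisfies
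$$\mathcal E'\le-\eta\,\mathcal E+C\big(\eta^4+\eta^3\,\mathbb E\|\nabla F(w_t)\|^2\big),\tag{14}$$
where $\mathcal E'$ is the forward difference quotient in the discrete case.

For the SDE, (5) and $\lambda>0$ give $\sqrt h\,V^{1/2}=\sqrt{2\kappa}\,\eta I+O(\eta^2)$ and $M=m_t+O(\eta^3)$. Itô's formula yields $\mathcal E'\le-4\eta\mathcal E+C\eta^3\sqrt{\mathcal E}+C\eta^4$, which implies (14).

For the discrete process, condition on the past at a grid time $t$. We have
$$r_{t+h}=(1-h\Lambda\eta)\,r_t+h\big(m_t(w_t)-m_t(z_t)\big)+W,$$
$$W=h\big(A+\eta\Xi-m_t(w_t)\big)-\int_t^{t+h}\big(m_t(z_{t'})-m_t(z_t)\big)\,dt'.$$
By (4) and (5), the first part of $W$ has $L^2$ norm $O(\eta^2)$ and mean $O(\eta^3)$.

For the second part, write $z_{t'}-z_t=\sqrt{2\kappa}\,\eta(B_{t'}-B_t)+\int_t^{t'}\gamma$. This has $L^2$ norm at most $C\eta(1+\|r_t\|)$. Comparing $m_t(z_{t'})$ with $m_t(w_t)$ then gives
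$$\mathbb E\int_t^{t+h}\|\gamma\|\le C\eta\big(\|\nabla F(w_t)\|+\|r_t\|+\eta\big).$$
By Assumption 4.3, adding the Brownian increment alone to $z_t$ changes the mean of $\nabla F$ by $O(\eta^2)$. Since $\nabla F$ and $\nabla G$ are Lipschitz, these estimates give
$$\|W\|_{L^2}\le C\eta^2(1+\|r_t\|),\qquad\|\mathbb EW\|\le C\eta^2\big(\|\nabla F(w_t)\|+\|r_t\|+\eta\big).$$
For small $\bar\eta$, Young's inequality with weight $h\eta$ now yields
$$\begin{aligned}\mathbb E\|r_{t+h}\|^2&\le\big((1-2h\eta)\|r_t\|+\|\mathbb EW\|\big)^2+\|W\|_{L^2}^2\\&\le(1-h\eta)\|r_t\|^2+C\big(\eta^4+\eta^3\|\nabla F(w_t)\|^2\big).\end{aligned}$$
This proves (14).

By (6), $\mathscr AF\le-E\eta\|\nabla F\|^2+C\eta^2$. Dynkin's formula, $F\ge0$ and (F3) with weight $\eta^2$ give
$$\int_0^T\eta^3\,\mathbb E\|\nabla F(w_t)\|^2dt\le\eta_*^2F(w_0)+C\int_0^T\eta^4.$$
Since $\mathcal E(0)=d\eta_*^2$ and $\|\nabla F\|\le L$, inequality (14) implies
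$$\sup_t\mathcal E(t)\le C\eta_*^2,\qquad\int_0^T\eta\,\mathcal E\le C\eta_*^2\big(1+F(w_0)\big)+C\int_0^T\eta^4.\tag{15}$$

**Step 2: comparison with the reversed drift.** Let $y$ solve
$$dy_t=-m_t(y_t)\,dt+\sqrt{2\kappa}\,\eta(t)\,dB_t,\qquad y_0=z_0.$$
Fix $t\le T$. For each path of $B$, the map $y_0\mapsto y_t$ is a $C^1$ diffeomorphism. By Liouville's formula, its Jacobian is $\exp(-\int_0^t\operatorname{div}m_{t'}(y_{t'})\,dt')$.

Let $\pi$ be the density of $\mathcal N(w_0,(2+T)^2I)$, and define the path functional
$$\Psi(y)=\log\pi(y_t)-\int_0^t\operatorname{div}m_{t'}(y_{t'})\,dt'.$$
The density of $y_0$ is at most $\eta_*^{-d}$, so changing variables from $y_0$ to $y_t$ gives $\mathbb Ee^{\Psi(y)}\le\eta_*^{-d}$.

The process $z$ solves the equation for $y$ with $B$ replaced by $B+\int a$, where $a=(\gamma+m(z))/(\sqrt{2\kappa}\,\eta)$. Apply (F1) conditionally on $z_0$, then the data processing inequality, and then (F2). This gives
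$$\mathbb E\Psi(z)\le d\log\frac1{\eta_*}+\int_0^t\frac{\mathbb E\|\gamma+m(z)\|^2}{4\kappa\eta^2}.$$
By (15), $\gamma$ is bounded in $L^2$. So $\mathbb E\|z_t-w_0\|^2\le C(2+T)^2$ and $-\mathbb E\log\pi(z_t)\le C\log(2+T)$. Moreover,
$$\|\gamma+m(z)\|^2=4\langle\gamma,m(z)\rangle+\Lambda^2\eta^2\|r\|^2.$$
Substituting both facts gives
$$-\int_0^t\mathbb E\Big[\frac{\langle\gamma,m(z)\rangle}{\kappa\eta^2}+\operatorname{div}m(z)\Big]\le C\log\frac{2+T}{\eta_*}+C\int_0^t\mathcal E.\tag{16}$$

**Step 3: the loss.** Let $f(t)=\mathbb EF(z_t)$. By Itô's formula, $f'=\mathbb E[\langle\gamma,\nabla F\rangle+\kappa\eta^2\Delta F]$, and the same identity holds with $G$ in place of $F$. Since $-m=\eta E\nabla F-\eta^2\nabla G$, the left side of (16) equals
$$\frac E\kappa\int_0^t\frac{f'}\eta-\frac1\kappa\big(\mathbb EG(z_t)-\mathbb EG(z_0)\big).$$
The function $G$ is bounded. Hence, for every $t\le T$,
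$$\int_0^t\Big(\frac{f'}\eta-C\mathcal E\Big)\le C\log\frac{2+T}{\eta_*}.$$
Fact (F3) with weight $\eta$ gives
$$f(T)-f(0)\le C\eta_*\log\frac{2+T}{\eta_*}+C\int_0^T\eta\,\mathcal E.$$
At $t=0$ and $t=T$ we have $|f(t)-\mathbb EF(w_t)|\le L\sqrt{\mathcal E(t)}\le C\eta_*$. Substituting (15) completes the proof. ∎

### A.7 Proof of Corollary 6.2

(a) Let $t_j=2^jh$. For large $j$, apply Theorem 6.1 conditionally on the past at time $t_j$. For $t\in[t_j,t_{j+1}]$ this gives
$$\mathbb EF(w_t)-F^*\le(1+C4^{-bj})\big(\mathbb EF(w_{t_j})-F^*\big)+Cj\,2^{-bj}+C\,2^{(1-4b)j}.$$
The sequences $4^{-bj}$, $j2^{-bj}$ and $2^{(1-4b)j}$ are summable when $b>1/4$. Iterating over $j$ gives a uniform bound.

(b) Let $T_0=h\lceil\eta^{-2}\rceil$. If $T\le T_0$, then $\psi(T)\le2h$, and Theorem 4.4 gives $\operatorname{Err}(T)\le C/(\eta T)$.

Suppose $T>T_0$. Since $\operatorname{Err}(T_0)\le C\eta$, there is a deterministic time $t_1\le T_0$ with $\mathbb EF(w_{t_1})-F^*\le C\eta$. Apply Theorem 6.1 from time $t_1$, and note that $1/\eta\le\sqrt{T/h}$. For all $t\in[T_0,T]$ we obtain
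$$\mathbb EF(w_t)-F^*\le C\big(\eta\log(2+T)+\eta^4T\big).$$
Averaging this with the bound on $\operatorname{Err}(T_0)$ proves the claim. ∎
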